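# Precise Asymptotics for Quasi-Likelihood Random Intercept Models and a Sharp Group Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the precise asymptotics of generalized linear mixed models survive if only the conditional mean and variance of the response are specified. We treat quasi-Poisson and quasi-binomial models with a normal random intercept, unknown dispersion and $m$ groups of size $n$, where both $m$ and $n$ diverge. Predictors and parameters are bounded and a fourth moment bound holds. The response distribution is otherwise free and may differ between groups.

The slopes and the dispersion parameter can be estimated at rate $(mn)^{-1/2}$ whatever the relative growth of $m$ and $n$. For the intercept and the random effects variance, the likelihood-based asymptotic covariance is always attainable in the quasi-binomial model. In the quasi-Poisson model it is attainable if $\limsup \log m/(n\log n)<4$. If the lower limit of this ratio exceeds $4$ then no regular estimator attains it. The optimal covariance is then strictly larger, and we find it explicitly and attain it. The cause is the moment indeterminacy of the lognormal distribution.

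## 1 Introduction

We obtain a quasi-likelihood counterpart, for random intercept models, of the asymptotic normality theorem of Bhaskaran & Wand (2023). That theorem adds the dispersion parameter to the result of Jiang *et al.* (2022), using the likelihood of a two-parameter exponential family. As its authors point out, this leaves out the most common families. For counts and proportions, a free dispersion parameter usually comes with a mean and a variance but no likelihood.

Without random effects this makes little difference. The quasi-likelihood estimator of the regression coefficients has the covariance matrix given by the likelihood formula (Wedderburn, 1974; McCullagh, 1983). It is natural to expect the same of mixed models with large groups. We show that the expectation is correct for proportions. For counts it is correct on one side of the curve $\log m=4n\log n$, and on the other side it fails for every regular estimator. When the random intercept has unit variance, crossing the curve multiplies the best asymptotic variance for the variance component by more than ten.

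The closest work on mixed models is as follows. Maestrini *et al.* (2024) give two-term covariance expansions for the maximizer of an integrated quasi-likelihood. These are derived through Fisher information approximations, with no upper limit on $m$ in terms of $n$. Gao *et al.* (2026) give limit theory free of rate restrictions, assuming an exponential family response and an unbiased score. Moment-based estimators such as those of Jiang (1998) are consistent but generally inefficient. Wooldridge (1999) shows that quasi-Poisson slopes can be estimated with no distributional assumptions. Bonhomme *et al.* (2024) remove incidental parameter bias to any fixed order when a likelihood is available. None of these gives an efficiency bound for a variance component under mean and variance assumptions alone.

Several of our tools are borrowed. The information carried by moments was studied by Jarrett (1984). That the lognormal distribution is not determined by its moments goes back to Stieltjes (see Heyde, 1963), and Carron (2011) calculated the information in its moments. We show that this quantity becomes the efficiency bound of a mixed model, and we locate the point at which it does so. Unbiased estimation of approximating polynomials, paired with moment matching for the lower bound, follows Lepski *et al.* (1999) and Wu & Yang (2019). Products of responses were used in quasi-likelihood theory by McLeish & Small (1992). Our slope estimator is of Mantel–Haenszel type (Liang, 1987), and our dispersion estimator mimics the statistic of Farrington (1996).

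Section 2 sets out the model and Section 3 states the theorem. Section 4 gives confidence intervals. All proofs are in the supplement.

## 2 Model Description

Let $\kappa=0$ indicate the quasi-Poisson model, with responses in $\{0,1,2,\ldots\}$ and logarithmic link. Let $\kappa=1$ indicate the quasi-binomial model, with responses in $[0,1]$ and logit link. The variance function is $V(\mu)\equiv\mu(1-\kappa\mu)$.

We observe $(X_{ij},Y_{ij})$ for $1\le i\le m$ and $1\le j\le n$. The predictor vectors $X_{ij}$ are copies of $X$, the random intercepts $U_i$ are $N(0,\sigma^2)$, and all of these are independent. Put
$$
\lambda_i\equiv e^{\beta_0+U_i},\qquad c_{ij}\equiv e^{\beta_B^TX_{ij}},\qquad \mu_{ij}\equiv\frac{c_{ij}\lambda_i}{1+\kappa c_{ij}\lambda_i}.
$$
Let $\mathcal G_i\equiv(X_{i1},\ldots,X_{in},U_i,W_i)$, where $W_i$ is an arbitrary unobserved variable that may depend on the others. The groups are independent and identically distributed, and
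$$
Y_{i1},\ldots,Y_{in}\ \text{are independent given }\mathcal G_i,\qquad E(Y_{ij}|\mathcal G_i)=\mu_{ij},\qquad \operatorname{Var}(Y_{ij}|\mathcal G_i)=\phi V(\mu_{ij}). \tag{1}
$$
The role of $W_i$ is to let unspecified features, such as skewness or the frequency of zeroes, differ between groups. Classical quasi-likelihood theory allows the same freedom.

We write $\theta\equiv(\beta_0,\sigma^2)^T$. If the $\lambda_i$ were observed then the efficient asymptotic covariance for $\theta$ would be $\operatorname{diag}(\sigma^2,2\sigma^4)/m$. This is also the covariance in the likelihood theory of Jiang *et al.* (2022).

## 3 Main Result

For a generic observation define
$$
\bar x(U)\equiv\frac{E\{V(\mu)X|U\}}{E\{V(\mu)|U\}},\qquad \Lambda\equiv\Big(E\big[V(\mu)\{X-\bar x(U)\}\{X-\bar x(U)\}^T\big]\Big)^{-1}.
$$
This $\Lambda$ is the matrix $\Lambda_{\beta_B}$ of Bhaskaran & Wand (2023). Also let
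$$
e_{ij}\equiv Y_{ij}-\mu_{ij},\qquad \xi_{ij}\equiv\frac{e_{ij}^2-\phi V(\mu_{ij})-\phi V'(\mu_{ij})e_{ij}}{V(\mu_{ij})}.
$$
Finally, with $q\equiv e^{-\sigma^2}$ and $(q;q)_k\equiv\prod_{l=1}^k(1-q^l)$, let
$$
J\equiv\sum_{k=1}^\infty\frac{q^k(q;q)_{k-1}}{1-q^k}\begin{bmatrix}1&\alpha_k\\ \alpha_k&\alpha_k^2\end{bmatrix},\qquad \alpha_k\equiv\frac12-\sum_{l=1}^{k-1}\frac{q^l}{1-q^l}. \tag{2}
$$

The assumptions involve a known constant $K$, which may be arbitrarily large. The dimension of $X$ is fixed.

- **(A1)** $m\to\infty$ and $n=n_m\to\infty$.
- **(A2)** $\|X\|$, $|\beta_0|$, $\|\beta_B\|$, $\phi$ and $\sigma^2$ are at most $K$. Both $\sigma^2$ and the smallest eigenvalue of $\operatorname{Cov}(X)$ are at least $1/K$.
- **(A3)** $E(e_{ij}^4|\mathcal G_i)\le K\{V(\mu_{ij})+V(\mu_{ij})^2\}$. This is automatic if $\kappa=1$.

A sequence of distributions satisfying (1), (A2) and (A3) is called *admissible*. Its parameters may change with $m$, so a statement that holds along all admissible sequences holds uniformly over the model.

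Fix $(\theta,\beta_B,\phi)$ and the distribution of $X$. Consider the admissible sequences that have these values, except that $\theta$ is replaced by $\theta_m=\theta+v/\sqrt m$ for some $v\in\mathbb R^2$. An estimator $\tilde\theta$ is *regular* if $\sqrt m(\tilde\theta-\theta_m)$ has one and the same limit distribution along all of them.

**Theorem 1.** *Assume (1) and (A1)–(A3). The expansions in (a)–(c) hold along every admissible sequence.*

*(a) In both models there are estimators such that*
$$
\hat\beta_B-\beta_B=\frac{\Lambda}{mn}\sum_{i,j}e_{ij}\{X_{ij}-\bar x(U_i)\}+o_P\{(mn)^{-1/2}\},\qquad
\hat\phi-\phi=\frac1{mn}\sum_{i,j}\xi_{ij}+o_P\{(mn)^{-1/2}\}.
$$

*(b) Suppose that $\kappa=1$, or that $\kappa=0$ and $\limsup\log m/(n\log n)<4$. Then there is an estimator such that*
$$
\hat\theta-\theta=\frac1m\sum_{i=1}^m\begin{bmatrix}U_i\\U_i^2-\sigma^2\end{bmatrix}+o_P(m^{-1/2}).
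$$
*It is regular with limit $N\{0,\operatorname{diag}(\sigma^2,2\sigma^4)\}$.*

*(c) Suppose that $\kappa=0$. For any relative growth of $m$ and $n$ there is an estimator such that $\hat\theta-\theta=m^{-1}\sum_i\psi(U_i)+o_P(m^{-1/2})$, where $\psi(U)$ has mean zero and covariance matrix $J^{-1}$. It is regular with limit $N(0,J^{-1})$.*

*(d) Suppose that $\kappa=0$ and $\liminf\log m/(n\log n)>4$. Fix $\theta$, $\beta_B$, $\phi\ge1$ and the distribution of $X$, and let $K$ be sufficiently large in terms of these. If the limit distribution of a regular estimator of $\theta$ has covariance matrix $\Omega$, then*
$$
\Omega\succeq J^{-1}\succ\operatorname{diag}(\sigma^2,2\sigma^4).
$$

Here $\succeq$ and $\succ$ mean that the difference is positive semidefinite and positive definite, respectively. The proof occupies Sections S.2–S.4 of the supplement. We make the following remarks.

1. The threshold corresponds to $n\sim\log m/(4\log\log m)$. Hence (b) covers every regime in which $m$ is polynomial, or even exponential, in $n$. The conditions $m,n\to\infty$ and $n/m\to0$ of the likelihood theory allow sequences on both sides of the threshold.

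2. The dispersion parameter has no threshold. The average of the $\xi_{ij}$ is the centered Farrington statistic, computed with every $\mu_{ij}$ known. So the finding of Bhaskaran & Wand (2023) that random effects do not affect dispersion estimation has a counterpart with no likelihood.

3. Part (d) has a simple source. A distribution on three fixed points with mean $\mu$ and variance $\phi\mu$ has probabilities that are quadratic in $\mu$. An expectation that is determined by (1) is therefore a polynomial in $\lambda$. Polynomials are not dense in $L^2$ of the lognormal distribution, and $J$ is the information that they carry. The threshold marks the point at which statistics with a very small bias can no longer recover the remainder.

4. The loss can be large. The ratios below are computed from (2) and rounded to two significant figures. Above the threshold, the optimal estimators of $\beta_0$ and $\sigma^2$ also cease to be asymptotically independent. Their correlation is $-0.83$ at $\sigma^2=1$.

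| $\sigma^2$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|
| $(J^{-1})_{11}/\sigma^2$ | 1.1 | 4.3 | 280 |
| $(J^{-1})_{22}/(2\sigma^4)$ | 1.9 | 11 | 300 |

5. The proof of (d) uses only distributions in which all but a vanishing fraction of the groups are exactly Poisson, if $\phi=1$, or negative binomial, if $\phi>1$. It does use the variation between groups that $W_i$ permits. It makes no claim about the smaller model in which the response distribution is the same function of $\mu$ in every group.

6. We do not treat random slopes, unequal group sizes or the boundary case $\log m/(n\log n)\to4$. The estimators in (b) and (c) involve a slowly increasing tuning sequence, and we make no claim about their finite sample performance.

## 4 Asymptotically Valid Inference

Let $z$ be the appropriate standard normal quantile. The intervals
$$
\hat\sigma^2\pm z\,\hat\sigma^2\sqrt{2/m}\quad\text{in case (b)},\qquad \hat\sigma^2\pm z\sqrt{(\hat J^{-1})_{22}/m}\quad\text{in case (c)}
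$$
have asymptotically correct coverage, uniformly over the model. Here $\hat J$ is (2) evaluated at $\hat\sigma^2$. Intervals for $\beta_0$ are analogous. Joint inference rests on the following consequence of Theorem 1.

**Corollary 1.** *Assume (1) and (A1)–(A3), with fixed parameters and a fixed distribution of $X$. Let the conditional distribution of $Y_{ij}$ be a fixed function of $\mu_{ij}$. Take $\hat\beta_B$ and $\hat\phi$ from (a), and $\hat\theta$ from (b) or (c) under the conditions of that part. Then*
$$
\sqrt m(\hat\theta-\theta),\qquad\sqrt{mn}(\hat\beta_B-\beta_B),\qquad\sqrt{mn}(\hat\phi-\phi)
$$
*are jointly asymptotically normal with mean zero. The first is asymptotically independent of the other two, whose limiting variances are $\phi\Lambda$ and $E(\xi^2)$. The statistic $\hat\tau^2$ of Section S.5 is consistent for $E(\xi^2)$.*

In this setting $\hat\phi\pm z\hat\tau/\sqrt{mn}$ is an asymptotically valid interval for $\phi$. Suppose that the third and fourth cumulants have the exponential family forms $\phi^2VV'$ and $\phi^3V(V'^2+VV'')$. Then $e$ and $\xi$ are conditionally uncorrelated, so $\hat\beta_B$ and $\hat\phi$ are asymptotically independent, and
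$$
\operatorname{Asy.Var}(\hat\phi)=\frac{2\phi^2(1-\kappa\phi)}{mn}.
$$
For counts, this is the expression that Bhaskaran & Wand (2023) obtain for Gaussian and Inverse Gaussian responses.

---

# Supplement

## S.1 Introduction and Notation

Section S.2 proves Theorem 1(a), Section S.3 proves (b) and (c), and Section S.4 proves (d). Section S.5 proves Corollary 1.

We usually omit the group index, and write $V_j\equiv V(\mu_j)$. The letter $C$ denotes constants that depend only on $K$, the dimension of $X$ and quantities held fixed in the argument. The letter $\rho$ denotes any quantity of the form $C(\lambda^C+\lambda^{-C})$, so that $E\rho\le C$. Note that
$$
1/C\le c_j\le C,\qquad V_j/V_l\le C,\qquad 1/\rho\le V_j\le\rho.
$$
Let $\pi$ be the lognormal density of $\lambda$. Its score for $\theta$ is
$$
s\equiv\big(U/\sigma^2,\ (U^2-\sigma^2)/(2\sigma^4)\big)^T.
$$
Let $\Pi$ be the projection in $L^2(\pi)$ onto the closure $\mathcal P$ of the polynomials in $\lambda$. Finally, let
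$$
G(\lambda)\equiv E_X\{c\lambda/(1+\kappa c\lambda)\},
$$
which is strictly increasing.

Put $\nu\equiv\min(n,\lfloor\log m\rfloor)$ and $m_0\equiv\lceil m/\sqrt\nu\rceil$. The first $m_0$ groups are *pilot* groups and the others are *main* groups. Since $m_0/m\to0$, it suffices to prove the expansions of Theorem 1 with averages over the main groups.

## S.2 Proof of Theorem 1(a)

### S.2.1 A Pairwise Criterion

Let $\mathcal B$ be a set of positions within a group. Let $0\le\omega_{jl}=\omega_{lj}\le C/n$ be weights that, given $\mathcal G$, are independent of the responses in $\mathcal B$. Consider the convex function
$$
\mathcal L(b)\equiv\sum_{j,l\in\mathcal B}\omega_{jl}Y_j(1-\kappa Y_l)\exp\{-b^T(X_j-X_l)/2\}.
$$
We have the identities
$$
\mu_j(1-\kappa\mu_l)\sqrt{c_l/c_j}=\sqrt{V_jV_l},\qquad (1-\kappa\mu_l)\sqrt{c_l/c_j}+\kappa\mu_l\sqrt{c_j/c_l}=\sqrt{V_l/V_j}.
$$
Substitute $Y=\mu+e$ in the gradient. The constant term vanishes by antisymmetry, leaving
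$$
-2\nabla\mathcal L(\beta_B)=\sum_je_j\sum_l\omega_{jl}\sqrt{V_l/V_j}\,(X_j-X_l)-\kappa\sum_{j\ne l}\omega_{jl}\sqrt{c_l/c_j}\,e_je_l(X_j-X_l). \tag{S.1}
$$
Both terms have mean zero, and their second moments are $O(n)$ and $O(1)$. The Hessian at $\beta_B$ has second moment $O(n^2)$, and
$$
4E\{\nabla^2\mathcal L(\beta_B)|\mathcal G,\omega\}=\sum_{j,l}\omega_{jl}\sqrt{V_jV_l}\,(X_j-X_l)(X_j-X_l)^T. \tag{S.2}
$$
Moreover, $\nabla^2\mathcal L(b)$ lies between $e^{-K\|b-\beta_B\|}$ and $e^{K\|b-\beta_B\|}$ times $\nabla^2\mathcal L(\beta_B)$.

Sum such criteria over $m'\to\infty$ groups, and suppose that the mean Hessian per group has eigenvalues at least $n/C$. By the law of large numbers and convexity, the minimizer then equals $\beta_B$ plus the Newton step from $\beta_B$, up to $o_P\{(m'n)^{-1/2}\}$.

### S.2.2 Pilot Estimators

Apply Section S.2.1 to the pilot groups, with all positions in $\mathcal B$ and $\omega_{jl}=1/n$. The eigenvalue condition follows from (S.2) and (A2). After projection onto the ball of radius $K$, we obtain
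$$
\check\beta_B=\beta_B+O_P\{(m_0n)^{-1/2}\}.
$$
Put $\check c_j\equiv\exp(\check\beta_B^TX_j)$ and $Z_j\equiv Y_j/\check c_j$.

Let $\check G(\lambda)$ be the average of $\check c\lambda/(1+\kappa\check c\lambda)$ over the pilot predictors. The function being averaged is $\lambda$-Lipschitz in $c$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the $c_{ij}$, therefore gives $\sup_\lambda|\check G-G|/\lambda=O_P\{(m_0n)^{-1/2}\}$.

The map $\theta\mapsto E_\theta(G,G^2)$ is injective with nonsingular Jacobian. To see this, note that the difference of two distinct lognormal densities has integral zero and at most two sign changes. So does any nonzero directional derivative of the density. Some polynomial in $G$ of degree at most two has the same sign pattern, and hence has a positive integral against that function.

The parameter $\theta$ and the law of $c$ range over compact sets, the latter in the weak topology. The map and its Jacobian are continuous in both. Its inverse is therefore uniformly Lipschitz. Choose $\check\theta$, subject to (A2), to minimize the distance between $E_\theta(\check G,\check G^2)$ and the pilot average of $(Y_1,Y_1Y_2)$. Then $\check\theta-\theta=O_P(m_0^{-1/2})$.

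For $\kappa=0$ we also need a pilot estimator of $\phi$. Let $\check\phi$ be $\sum Y_1(Z_1-Z_2)/\sum Z_1$, with sums over the pilot groups, clipped to $[0,K]$. With $c$ in place of $\check c$, the summands have conditional means $\phi\lambda$ and $\lambda$, and bounded variances by (A3). Hence $\check\phi-\phi=O_P(m_0^{-1/2})$.

Let $\Delta\equiv\nu^{1/3}(mn)^{-1/2}$. With probability tending to one,
$$
\sup_{\|x\|\le K}\big|e^{(\beta_B-\check\beta_B)^Tx}-1\big|\le\Delta,\qquad|\check G-G|\le\Delta\lambda,\qquad\|\check\theta-\theta\|,\ |\check\phi-\phi|\le\nu^{1/3}m^{-1/2}. \tag{S.3}
$$
The bound on $\check\phi$ applies when $\kappa=0$. For the rest of Sections S.2 and S.3 we condition on pilot data satisfying (S.3). All bounds are uniform over such data and over the model. We will use
$$
\Delta=o(m^{-1/2}),\qquad\Delta\le e^{-\nu/2},\qquad n\Delta^2\to0,\qquad mn\Delta^2=o(\sqrt{mn}).
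$$

### S.2.3 The Slopes

Split each main group into blocks $\mathcal B_1,\ldots,\mathcal B_4$ of nearly equal size, with indices read modulo 4. Let $A_a$ and $D_a$ be the averages of $Y_j$ and $\check c_j(1-\kappa Y_j)$ over $\mathcal B_a$.

For block $a$ put $\check\lambda\equiv A_{a+1}/D_{a+1}$, taken to be $1$ if either average vanishes. Define
$$
\check V_j\equiv\frac{\check c_j\check\lambda}{(1+\kappa\check c_j\check\lambda)^2},\qquad\omega_{jl}\equiv\frac{(\check V_j\check V_l)^{1/2}}{\sum_{r\in\mathcal B_a}\check V_r}.
$$
These weights satisfy the conditions of Section S.2.1. Let $\hat\beta_B$ minimize the sum of the criteria over all blocks of all main groups.

Since $\mu_j=\lambda c_j(1-\kappa\mu_j)$, we have $\check\lambda/\lambda\to1$ in probability. Hence $\max_j|\check V_j/V_j-1|\to0$ in probability. The coefficient of $e_j$ in the first term of (S.1) is bounded, and it differs from $X_j-\bar x(U)$ by $o_P(1)$, uniformly in $j$. Therefore
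$$
-2\nabla\mathcal L(\beta_B)-\sum_{j\in\mathcal B_a}e_j\{X_j-\bar x(U)\}
$$
has mean zero and second moment $o(n)$. By (S.2), the mean of $4\nabla^2\mathcal L(\beta_B)$ is $2|\mathcal B_a|\{\Lambda^{-1}+o(1)\}$. The Newton step now gives the stated expansion.

### S.2.4 The Dispersion Parameter

For $j\in\mathcal B_a$ write $(A,D)\equiv(A_{a+1},D_{a+1})$ and $(A',D')\equiv(A_{a+2},D_{a+2})$. Define
$$
r_j\equiv Y_jD-\check c_j(1-\kappa Y_j)A,\qquad d_j\equiv Y_jDD'+\kappa(1-Y_j)\check c_j^2AA',\qquad w_j\equiv\frac1{\check c_j(A_{a+3}D_{a+3}+n^{-1/4})}.
$$
Here and below, a prime on $r_j$, $\bar r_j$ or $v_j$ means that $(A',D')$ replaces $(A,D)$. With sums over all main observations, set
$$
\hat\phi\equiv\sum w_jr_jr_j'\Big/\sum w_jd_j.
$$
Write $r_j=\bar r_j+e_jv_j$, where $\bar r_j\equiv\mu_jD-\check c_j(1-\kappa\mu_j)A$ and $v_j\equiv D+\kappa\check c_jA$. Direct expansion gives
$$
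r_jr_j'-\phi d_j=(e_j^2-\phi V_j)v_jv_j'+e_j\big\{\bar r_jv_j'+\bar r_j'v_j-\phi(DD'-\kappa\check c_j^2AA')\big\}+(1-\kappa\phi)\bar r_j\bar r_j'. \tag{S.4}
$$

Let $D_\infty\equiv G(\lambda)/\lambda$. Given $\mathcal G$, the mean squared distances of $A_a$, $D_a$ and $w_j$ from $\lambda D_\infty$, $D_\infty$ and $1/(c_j\lambda D_\infty^2)$ are at most $\rho\delta_m$. Here $\delta_m$ is bounded and tends to zero in probability. For $A_a$ and $D_a$ this follows from the variance formula, (S.3) and the law of large numbers for the predictors.

For $w_j$, consider the event that $A_{a+3}$ or $D_{a+3}$ is below half of its conditional mean. By Chebyshev's inequality it has conditional probability at most $\rho/n$, and on it $w_j\le Cn^{1/4}$. Off this event, $w_j$ is a $\rho$-Lipschitz function of $(A_{a+3},D_{a+3},\check c_j,n^{-1/4})$. The claim follows.

The blocks are conditionally independent, so products of these quantities converge in the same sense. At the limiting values,
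$$
\bar r_j=0,\qquad w_jv_jv_j'=1/V_j,\qquad w_j(DD'-\kappa c_j^2AA')=V'(\mu_j)/V_j.
$$
Multiply the first two terms of (S.4) by $w_j$ and subtract $\xi_j$. Given $\mathcal G$ and the other blocks, the resulting variables are independent over $j\in\mathcal B_a$ and have mean zero. By (A3), their sum has second moment $o(n)$.

The conditional mean of $\bar r_j$ vanishes when $\check c=c$. Hence $|E(\bar r_j|\mathcal G)|\le\rho\Delta$ and $E(\bar r_j^2|\mathcal G)\le\rho/n$. By conditional independence, $\sum_{j\in\mathcal B_a}w_j\bar r_j\bar r_j'$ has mean $O(n\Delta^2)$ and second moment $O(1)$. Summing over blocks and groups gives
$$
\sum w_j(r_jr_j'-\phi d_j)=\sum\xi_j+o_P(\sqrt{mn}).
$$
Finally, $w_jd_j$ has mean $1+o(1)$ and bounded second moment, so $\sum w_jd_j=mn\{1+o_P(1)\}$. This proves (a).

## S.3 Proof of Theorem 1(b) and (c)

### S.3.1 The Information in Polynomials

The following calculation is of the kind made by Carron (2011). We include it for completeness.

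**Lemma 1.** *$\operatorname{Cov}(\Pi s)=J$, and $0\prec J\prec\operatorname{Cov}(s)=\operatorname{diag}(\sigma^2,2\sigma^4)^{-1}$.*

*Proof.* Let $f_j\equiv\lambda^j/E\lambda^j$. Then $E(f_jf_l)=q^{-jl}$ and $E(sf_j)=(j,j^2/2)^T$. Define coefficients $b_{kj}$ by
$$
\sum_jb_{kj}z^j=\prod_{l=0}^{k-1}(1-q^lz),
$$
and let $S_k\equiv\sum_jb_{kj}f_j$. These are the Stieltjes–Wigert polynomials. Setting $z=q^{-l}$ shows that $S_k$ is orthogonal to $f_l$ for $l<k$, and that
$$
ES_k^2=b_{kk}\prod_{l=1}^k(1-q^{-l})=q^{-k}(q;q)_k.
$$
Applying $z\,d/dz$ once and twice at $z=1$ gives $E(sS_k)=-(q;q)_{k-1}(1,\alpha_k)^T$ for $k\ge1$. Parseval's identity yields (2). The matrix is positive definite because $\alpha_1\ne\alpha_2$.

Weighting by $f_j$ shifts $U$ by $j\sigma^2$. Hence each function $f_j\sin(2\pi U/\sigma^2)$ is orthogonal to $\mathcal P$, where $\pi$ inside the sine is the usual constant. Its inner product with $v^Ts$ is
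$$
(v_1+jv_2)\,E\{U\sin(2\pi U/\sigma^2)\}/\sigma^2.
$$
If $v\ne0$ then this is nonzero for $j=0$ or $j=1$. So $v^Ts\notin\mathcal P$, which gives the strict upper bound. ∎

### S.3.2 A One-Step Construction

Let $h_1,h_2,\ldots$ be either the functions $G^l$ or the functions $\cos(t_l\sqrt\lambda)$, where $t_l$ enumerates the positive rationals. Fix $L$ and put $h\equiv(h_1,\ldots,h_L)^T$. Suppose that we have:

- a function $\tilde h$, known from the pilot data, with $\|\tilde h\|\le\rho$ and $\tilde h-h\to0$ pointwise;
- a statistic $T$ of one main group and a random vector $T^\circ$ such that
$$
E\|T-T^\circ\|=o(m^{-1/2}),\qquad\|ET^\circ-E\tilde h(\lambda)\|=o(m^{-1/2}),\qquad E\|T^\circ-h(\lambda)\|^2\to0. \tag{S.5}
$$

Let $\eta(\theta)\equiv E_\theta\tilde h$, and let $\bar T$ be the average of $T$ over the main groups. By (S.5), $\bar T-\eta(\theta)$ equals the average of $h(\lambda_i)-Eh$ up to $o_P(m^{-1/2})$.

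Let $H$ be the Jacobian of $\eta$ at $\check\theta$, and let $\Gamma\equiv\operatorname{Cov}_{\check\theta}(\tilde h)$. Define
$$
\hat\theta_L\equiv\check\theta+(H^T\Gamma^{-1}H)^{-1}H^T\Gamma^{-1}\{\bar T-\eta(\check\theta)\}.
$$
Let $\Pi_L$ project onto the span of $1,h_1,\ldots,h_L$, and let $\Pi_\infty$ be the limit of these projections. In each application below, $\Pi_\infty s$ is $s$ or $\Pi s$, so its covariance matrix is continuous and positive definite. By Dini's theorem, $E\|\Pi_Ls-\Pi_\infty s\|^2\to0$ uniformly in $\theta$ and the law of $c$. Thus $\operatorname{Cov}(\Pi_Ls)$ is uniformly nonsingular for large $L$. So is $\operatorname{Cov}(h)$, by linear independence and compactness.

The function $\eta$ has bounded second derivatives, and $\|\check\theta-\theta\|^2=o(m^{-1/2})$. Also, $H-E(hs^T)\to0$ and $\Gamma-\operatorname{Cov}(h)\to0$. Taylor expansion now shows that $\hat\theta_L$ is asymptotically linear, uniformly over the model, with influence function $\operatorname{Cov}(\Pi_Ls)^{-1}\Pi_Ls$.

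Put $\psi\equiv\operatorname{Cov}(\Pi_\infty s)^{-1}\Pi_\infty s$. Taking the supremum over the model, we obtain
$$
\lim_{L\to\infty}\limsup_{m\to\infty}\ \sup E\min\Big\{1,\ \sqrt m\,\Big\|\hat\theta_L-\theta-\frac1m\sum_i\psi(U_i)\Big\|\Big\}=0.
$$
Hence there is a deterministic sequence $L_m\to\infty$ for which $\hat\theta\equiv\hat\theta_{L_m}$ has influence function $\psi$, uniformly over the model.

As a function of the standard normal variable $U/\sigma$, $\psi$ is $L^2$-continuous in $\theta$, being a uniform limit of such functions. The central limit theorem therefore holds along convergent parameter sequences, and $\hat\theta$ is regular.

### S.3.3 Powers of the Mean

Take $h_l=G^l$ and $\tilde h_l=\check G^l$. Let $T_l=T_l^\circ$ be the product of the response averages over $l$ disjoint blocks of size $\lfloor n/L\rfloor$. Then
$$
E(T_l|U)=G^l,\qquad|\check G^l-G^l|\le\rho\Delta,\qquad E(T_l-G^l)^2\to0,
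$$
so (S.5) holds.

If $\kappa=0$ then $G$ is proportional to $\lambda$, so $\Pi_\infty=\Pi$. With Lemma 1, this proves (c). If $\kappa=1$ then $G$ is bounded and strictly increasing, so polynomials in $G$ are dense in $L^2(\pi)$. Then $\psi=(U,U^2-\sigma^2)^T$, which proves (b) for $\kappa=1$.

### S.3.4 Cosines

Now let $\kappa=0$ and $\limsup\log m/(n\log n)<4$. By uniqueness of the cosine transform, the constants and the functions $\cos(t_l\sqrt\lambda)$ span a dense subspace of $L^2(\pi)$. It remains to verify the conditions of Section S.3.2 for one function $\cos(t\sqrt\lambda)$.

The growth condition also holds with $\nu$ in place of $n$. Choose $\varepsilon\in(0,\frac12)$ such that
$$
\limsup\frac{\log m}{\nu\log\nu}<2(1-\varepsilon)(2-\varepsilon), \tag{S.6}
$$
and put
$$
M\equiv\nu^{2-\varepsilon},\qquad k\equiv\lceil t\sqrt M\rceil,\qquad b\equiv2\lfloor(1-\varepsilon)\nu/2\rfloor.
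$$
Then $k=o(b)$, $b=o(M)$, and $\Delta M^C\to0$ for every $C$. Take disjoint sets of positions $\mathcal B_0,\ldots,\mathcal B_k$. The first has size $b$, and each of the others has size $\lfloor\varepsilon\nu/k\rfloor\to\infty$.

Let $p(z)$ be the Chebyshev polynomial of degree $k$ evaluated at $1-z/(2M)$. Thus
$$
p(z)=\cos\big\{2k\arcsin\sqrt{z/(4M)}\big\}=\prod_{a=1}^k(1-z/x_a),
$$
where the roots $x_a$ are positive and $\sum_a1/x_a=k^2/(2M)\le C$. Locally uniformly in the complex plane, $p(z)\to\cos(t\sqrt z)$.

Let $\bar Z_a$ be the average of $Z_j$ over $\mathcal B_a$, and define
$$
R\equiv\prod_{a=1}^k(1-\bar Z_a/x_a),\qquad Q_j\equiv\frac{(Z_j-M)^2-\check\phi Z_j/\check c_j}{M^2},\qquad Q\equiv\prod_{j\in\mathcal B_0}Q_j.
$$
Let $\chi$ be the indicator that $Z_j\le M$ for at least $b/2+k$ positions $j\in\mathcal B_0$. We take
$$
T\equiv RQ\chi,\qquad T^\circ\equiv RQ\,1(\lambda\le M),\qquad\tilde h(\lambda)\equiv p(\lambda)(1-\lambda/M)^{2b}\,1(\lambda\le M).
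$$
Then $|\tilde h|\le1$ and $\tilde h(\lambda)\to\cos(t\sqrt\lambda)$. The purpose of $Q$ is to make $T$ extremely small near the cutoff.

In the next three steps, expectations are conditional on $\mathcal G$. We write $\lambda_j^*\equiv EZ_j$, so that $|\lambda_j^*-\lambda|\le\Delta\lambda$.

**The factor $R$ for $\lambda\le M$.** Fix $\delta\in(0,1]$ and let $z\equiv\lambda+\mathrm i\delta\sqrt\lambda$. Then $|\operatorname{Im}\sqrt z|\le\frac12$ and $|z|\le2M$. The arcsine is real on $[-1,1]$ and has derivative at most $\sqrt2$ in modulus on the disc of radius $1/\sqrt2$. Therefore $|p(z)|\le\exp(k/\sqrt M)\le C$.

Let $y_a\equiv|1-z/x_a|$, so that $\prod_ay_a=|p(z)|$. From $x_a\le|x_a-\lambda|+\lambda$ we get $1/y_a\le1+\sqrt\lambda/\delta$.

The $a$th factor of $R$ has mean $1-\lambda/x_a+\epsilon_a$, where $|\epsilon_a|\le\Delta\lambda/x_a$. For large $m$ we have $\operatorname{Var}(\bar Z_a)\le\delta^2\lambda$, so the root mean square of this factor is at most $y_a+|\epsilon_a|$. Moreover,
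$$
\zeta\equiv\sum_a|\epsilon_a|/y_a\le C\Delta\lambda(1+\sqrt\lambda/\delta),
$$
which tends to zero uniformly over $\lambda\le M$. By independence,
$$
|ER-p(\lambda)|\le(e^\zeta-1)|p(z)|,\qquad ER^2\le e^{2\zeta}|p(z)|^2.
$$
Taking $\delta=1$ gives $|ER-p(\lambda)|\le\rho\Delta$ and $ER^2\le C$. Letting $m\to\infty$ and then $\delta\to0$ gives $E\{R-\cos(t\sqrt\lambda)\}^2\to0$ for each fixed $\lambda$.

**The factor $Q$ for $\lambda\le M$.** By (1) and (A3),
$$
EQ_j=(1-\lambda_j^*/M)^2+\frac{(\phi-\check\phi)\lambda_j^*}{\check c_jM^2},\qquad\operatorname{Var}(Q_j)\le C/M.
$$
Hence $EQ^2\le(1+C/M)^b\to1$. Telescoping the product gives
$$
|EQ-(1-\lambda/M)^{2b}|\le C\lambda\,(\Delta+|\check\phi-\phi|/M)=\lambda\,o(m^{-1/2}).
$$
In particular $Q\to1$ in mean square for each fixed $\lambda$. The factors $R$ and $Q$ are conditionally independent. So these two steps and dominated convergence give the second and third parts of (S.5).

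**The cutoff.** Call $j\in\mathcal B_0$ *wrong* if $1(Z_j\le M)\ne1(\lambda\le M)$. Let $\tau\equiv\max(|\lambda-M|,\sqrt M)$. We claim that, for all $\lambda$,
$$
E|Q_j|\le C\tau^2/M^2,\qquad E\{|Q_j|\,1(j\text{ wrong})\}\le C/\tau^2. \tag{S.7}
$$
We use the bound $M^2|Q_j|\le C\{(Z_j-M)^2+M\}$.

Suppose first that $\lambda\le2M$. Then $E(Z_j-\lambda)^2\le CM$ and $E(Z_j-\lambda)^4\le CM^2$. This gives the first bound, and also the second if $\tau=\sqrt M$. If $\tau>\sqrt M$ then a wrong $j$ satisfies $|Z_j-\lambda|\ge\max(\tau,|Z_j-M|)$. In that case $M^2|Q_j|\le C(Z_j-\lambda)^4/\tau^2$, which gives the second bound.

Suppose next that $\lambda>2M$. Then $\lambda/2\le\tau\le\lambda$ and $M^2E|Q_j|\le C\lambda^2$. A wrong $j$ has $|Q_j|\le C$ and $|Z_j-\lambda_j^*|\ge\lambda/4$. By (A3), the latter event has probability at most $C/\lambda^2$. This proves (S.7).

If $T\ne T^\circ$ then at least $w$ positions are wrong, where $w=b/2-k$ if $\lambda\le M$ and $w=b/2+k$ if $\lambda>M$. Also, $E|R|\le(1+C\lambda)^k\le(C\tau^2)^k$. A union bound over the sets of $w$ positions gives
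$$
E|T-T^\circ|\le(C\tau^2)^k\,2^b\Big(\frac C{\tau^2}\Big)^w\Big(\frac{C\tau^2}{M^2}\Big)^{b-w}
=(C\tau^2)^k\Big(\frac{2C}M\Big)^b\Big(\frac{M^2}{\tau^4}\Big)^{w-b/2}.
$$
Use $\tau\le M$ when $\lambda\le M$, and $\tau^2\ge M$ when $\lambda>M$. In both cases the right-hand side is at most
$$
C^bM^{4k-b}=\exp\big[-\{(1-\varepsilon)(2-\varepsilon)+o(1)\}\,\nu\log\nu\big].
$$
By (S.6) this is $o(m^{-1/2})$. The first part of (S.5) follows, and (b) is proved.

## S.4 Proof of Theorem 1(d)

We construct two admissible sequences whose values of $\theta$ differ by $v/\sqrt m$. The part of the score that is orthogonal to $\mathcal P$ is absorbed by changes in the shape of the response distribution.

### S.4.1 Polynomial Approximation on a Long Interval

**Lemma 2.** *Let $n\to\infty$, $M/n^2\to\infty$ and $f_m\to f$ in $L^2(\pi)$. Let $p_m$ minimize $\int_0^M(f_m-p)^2\pi$ over polynomials $p$ of degree at most $2n$. Then $p_m1_{(0,M]}\to\Pi f$ in $L^2(\pi)$.*

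*Proof.* By rescaling we may take $\beta_0=0$. The functions $p_m1_{(0,M]}$ are bounded in $L^2(\pi)$. Let $F$ be the weak limit of a subsequence. The normal equations show that $f-F$ is orthogonal to every polynomial. It is enough to show that $F\in\mathcal P$. For then $F=\Pi f$, and
$$
\|p_m1_{(0,M]}\|^2=\langle p_m1_{(0,M]},f_m\rangle\to\|\Pi f\|^2,
$$
so the convergence is strong.

Let $\tilde p_m(y)\equiv p_m\{y/(1+y/M)\}$. On the strip $0\le\operatorname{Im}w\le2\pi$, with $\pi$ here the usual constant, define
$$
B(w)\equiv\frac{1+\mathrm ie^{w/2}/\sqrt M}{1-\mathrm ie^{w/2}/\sqrt M},\qquad\Phi(w)\equiv\tilde p_m(e^w)\,B(w)^{2n}\,e^{-w^2/(4\sigma^2)}.
$$
The zero of $B^{2n}$ cancels the pole of $\tilde p_m$ at $-M$. Hence $\tilde p_m(e^w)B(w)^{2n}$ is bounded and holomorphic on the strip. On both edges $|B|=1$.

For real $u$, let $l\equiv\log(1+e^u/M)$ and substitute $\log x=u-l$. Then
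$$
e^{-u^2/(2\sigma^2)}\,du=\exp\Big\{\frac{l(2\sigma^2+l-2u)}{2\sigma^2}\Big\}\,e^{-(\log x)^2/(2\sigma^2)}\,d\log x.
$$
For $M\ge2$, the first factor on the right is bounded. This follows from $l\le u$ when $u\ge1+2\sigma^2$, and from $l\le e^u$ otherwise. So on each edge,
$$
\int|\Phi|^2\,du\le C\int_0^Mp_m^2\,\pi\le C.
$$
By a contour shift and Plancherel's theorem, $\int|\Phi(u+\mathrm iy)|^2du$ is convex in $y$. The bound therefore holds on every horizontal line in the strip.

Fix $R$. Since $n/\sqrt M\to0$, we have $|B|^{2n}\to1$ uniformly over $|\operatorname{Re}w|\le R$. Write $\tilde p_m(y)=\sum_ra_{rm}y^r$ for $|y|<M$. Integrating over $\operatorname{Im}w$ and using Parseval's identity gives
$$
\limsup_{m\to\infty}\sum_ra_{rm}^2\int_{-R}^Re^{2ru-u^2/(2\sigma^2)}\,du\le C,
$$
where $C$ does not depend on $R$.

Along a further subsequence, $\tilde p_m$ therefore converges locally uniformly to an entire function $\sum_ra_ry^r$ with $\sum_ra_r^2\|\lambda^r\|^2<\infty$. The $p_m$ have the same locally uniform limit, so this function is $F$. The normalized monomials $\lambda^r/\|\lambda^r\|$ have Gram matrix with entries $e^{-\sigma^2(r-r')^2/2}$, whose row sums are bounded. Hence the series converges in $L^2(\pi)$, and $F\in\mathcal P$. ∎

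### S.4.2 Three-Point Distributions

**Lemma 3.** *Let $\phi\ge1$. There are constants $\delta_0,K_0>0$ with the following property. For each $z>0$ there are three nonnegative integers that, for every $\mu>0$ with $|\mu-z|\le\delta_0\sqrt z$, support a distribution with mean $\mu$, variance $\phi\mu$ and fourth central moment at most $K_0(\mu+\mu^2)$. Its probabilities are quadratic polynomials in $\mu$.*

*Proof.* For distinct points $y,y',y''$, the moment conditions force the weight at $y$ to be
$$
\frac{\phi\mu+(\mu-y')(\mu-y'')}{(y-y')(y-y'')}.
$$
We need to choose the points so that all three weights are nonnegative.

If $z\le\frac12$, use $\{0,1,\lceil\phi\rceil+1\}$. The weights are nonnegative for all $0<\mu\le1$.

If $z\ge z_0$, use $\lfloor z\rfloor+\{-a,0,a\}$ with $a\equiv\lceil\sqrt{2\phi z}\rceil$. For $z_0$ large and $\delta_0$ small, the points are nonnegative and the weights are uniformly close to $(\frac14,\frac12,\frac14)$.

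If $\frac12\le z\le z_0$, take the integer $l$ with $l<z\le l+1$. For a sufficiently large integer $y$, the points $\{l,l+1,y\}$ have strictly positive weights at $\mu=z$, and hence on a neighborhood of $z$. Finitely many such neighborhoods cover $[\frac12,z_0]$. Lebesgue's number lemma then provides a common $\delta_0$.

The triples can be chosen piecewise constant in $z$. In every case the points lie within $C(1+\sqrt\mu)$ of $\mu$, so the fourth central moment is at most $C(1+\mu)\phi\mu$. ∎

### S.4.3 Localization of the Residual Score

Choose $\varepsilon>0$ with $\liminf\log m/(n\log n)>4(1+\varepsilon)$. Choose $\delta>0$ such that $3\delta\sqrt c\le\delta_0$ for all possible values of $c$. Put
$$
k^*\equiv\lceil n^{1+\varepsilon}\rceil,\qquad z_k\equiv\delta^2k^2,\qquad I_k\equiv(z_{k-1},z_k],\qquad M\equiv z_{k^*}.
$$
On $[z_1,M]$ we have $\pi\ge\exp\{-C(\log n)^2\}$.

Fix $v\in\mathbb R^2$. Let $f\equiv v^Ts$ and $f_m\equiv f\,1(|f|\le n)$. With $p_m$ as in Lemma 2, define
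$$
g\equiv(f_m-p_m)1_{(0,M]}.
$$
Then $g\to f-\Pi f$ in $L^2(\pi)$, and the moments of $g\pi$ of orders $0,\ldots,2n$ vanish.

For an interval $I$, let $\ell$ map $I$ affinely onto $[-1,1]$. With $P_r$ the Legendre polynomials, let
$$
\mathcal K_I(x,y)\equiv|I|^{-1}\sum_{r=0}^{2n}(2r+1)P_r\{\ell(x)\}P_r\{\ell(y)\}.
$$
Then $\int_I\mathcal K_I(x,y)p(y)\,dy=p(x)$ for all real $x$ and all polynomials $p$ of degree at most $2n$. For $y\in I$,
$$
|\mathcal K_I(x,y)|\le|I|^{-1}(2n+1)^2\big[2\max\{1,|\ell(x)|\}\big]^{2n}. \tag{S.8}
$$
Apply these facts to $p_m$ with $I=[M/2,M]$. Together with the lower bound on $\pi$, they give $\sup|g|\le C^n$.

Set $\zeta_0\equiv\zeta_{k^*}\equiv0$. For $1\le k<k^*$ let
$$
\zeta_k(y)\equiv1_{I_{k+1}}(y)\int_0^{z_k}\mathcal K_{I_{k+1}}(x,y)\,g(x)\pi(x)\,dx.
$$
For every $0\le k\le k^*$, the functions $\zeta_k$ and $g\pi1_{(0,z_k]}$ have the same moments up to order $2n$. Define
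$$
\gamma_k\equiv g\pi1_{I_k}+\zeta_{k-1}-\zeta_k,\qquad1\le k\le k^*.
$$
Then $\gamma_k$ is supported on $I_k\cup I_{k+1}$, its moments up to order $2n$ vanish, and $\sum_k\gamma_k=g\pi$.

For $I=I_{k+1}$ and $0\le x\le z_k$ we have $|\ell(x)|\le k+1$. At each point at most two of the $\gamma_k$ are nonzero. So (S.8) and the choice of $\varepsilon$ give
$$
\sup_\lambda\sum_k|\gamma_k(\lambda)|/\pi(\lambda)\le C^n(k^*)^{2n}=o(\sqrt m). \tag{S.9}
$$

### S.4.4 Two Admissible Sequences

Fix the predictors of a group. Let $F_\lambda$ be the distribution of $n$ independent responses with means $c_j\lambda$ and variances $\phi c_j\lambda$, which are Poisson if $\phi=1$ and negative binomial if $\phi>1$. Their cumulants are proportional to their means, so (A3) holds for large $K$.

For $\lambda\in I_k\cup I_{k+1}$ we have $|c_j\lambda-c_jz_k|\le\delta_0\sqrt{c_jz_k}$. Let $A_{k,\lambda}$ be the product over $j$ of the distributions in Lemma 3 with $z=c_jz_k$ and $\mu=c_j\lambda$. Its probabilities are polynomials in $\lambda$ of degree at most $2n$. Hence
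$$
\int A_{k,\lambda}\,\gamma_k(\lambda)\,d\lambda=0. \tag{S.10}
$$

Let $\gamma_k^+$ and $\gamma_k^-$ be the positive and negative parts of $\gamma_k$, and put
$$
a_k^\pm\equiv m^{-1/2}\gamma_k^\pm/\pi\quad(1\le k\le k^*),\qquad a_0^\pm\equiv1-\sum_{k\ge1}a_k^\pm.
$$
By (S.9) these are probabilities for large $m$, and $a_0^\pm\to1$ uniformly.

In both sequences the responses follow $F_\lambda$ if $W=0$, and $A_{k,\lambda}$ if $W=k$. The pair $(\lambda,W)$ is independent of the predictors.

- In sequence 0, $\lambda$ has density $\pi$ and $P(W=k|\lambda)=a_k^-(\lambda)$.
- In sequence 1, $\lambda$ has the lognormal density $\pi_1$ with parameter $\theta+v/\sqrt m$, and $P(W=k|\lambda)=a_k^+(\lambda)$.

Both are admissible for large $m$ once $K$ is large enough. The required $K$ does not depend on $v$.

Use $\gamma_k^-=\gamma_k^+-\gamma_k$ together with (S.10). Given the predictors, the distribution of a group's responses in sequence 0 is
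$$
\int\Big(a_0^-F_\lambda+\sum_{k\ge1}a_k^-A_{k,\lambda}\Big)\pi\,d\lambda
=\int\Big\{(a_0^++m^{-1/2}g)F_\lambda+\sum_{k\ge1}a_k^+A_{k,\lambda}\Big\}\pi\,d\lambda.
$$
The coefficient $a_0^++m^{-1/2}g$ is positive for large $m$, and $\int g\pi=0$. So the right-hand side is another mixture over $(\lambda,W)$, with the same component distributions as in sequence 1.

### S.4.5 Final Steps

Let $\mathcal H^2$ be the integrated squared difference between the root densities of one observed group under the two sequences. It is at most the corresponding quantity for the mixing distributions:
$$
\mathcal H^2\le\int\Big\{\sqrt{a_0^+\pi_1}-\sqrt{(a_0^++m^{-1/2}g)\pi}\Big\}^2+\int(1-a_0^+)\big(\sqrt{\pi_1}-\sqrt\pi\big)^2.
$$
In $L^2(d\lambda)$ we have $\sqrt m(\sqrt{\pi_1}-\sqrt\pi)\to f\sqrt\pi/2$. Since $a_0^+\to1$ and $m^{-1/2}g\to0$ uniformly, we also have
$$
\sqrt m\Big\{\sqrt{a_0^++m^{-1/2}g}-\sqrt{a_0^+}\Big\}\to(f-\Pi f)/2\quad\text{in }L^2(\pi).
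$$
By Lemma 1,
$$
\limsup m\mathcal H^2\le\|\Pi f\|^2/4=v^TJv/4.
$$
The squared Hellinger distance for $m$ groups is at most $m\mathcal H^2$. For any bounded statistic $S$, the Cauchy–Schwarz inequality therefore gives
$$
(E_1S-E_0S)^2\le2m\mathcal H^2\,(E_0S^2+E_1S^2).
$$

Let $\tilde\theta$ be regular, and let its limit distribution have mean $b_0$ and covariance matrix $\Omega$. Fix $a\in\mathbb R^2$, and take $S$ to be $a^T\{\sqrt m(\tilde\theta-\theta)-b_0\}$ clipped to $[-R,R]$. Letting $m\to\infty$ and then $R\to\infty$ gives
$$
(a^Tv)^2\le\tfrac12\,v^TJv\,\{2a^T\Omega a+(a^Tv)^2\}.
$$
Set $v=tJ^{-1}a$ and let $t\to0$. This yields $a^TJ^{-1}a\le a^T\Omega a$. The strict inequality in (d) follows from Lemma 1. The proof of Theorem 1 is complete. ∎

## S.5 Proof of Corollary 1

Consider the vectors
$$
\Big(\psi(U_i),\ \ n^{-1/2}\Lambda\sum_je_{ij}\{X_{ij}-\bar x(U_i)\},\ \ n^{-1/2}\sum_j\xi_{ij}\Big),
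$$
where $\psi$ is the influence function of $\hat\theta$. They are independent and identically distributed over $i$, and their covariance matrix does not depend on $n$. Given $U_i$, the terms indexed by $j$ are independent and identically distributed with mean zero. So the first component is uncorrelated with the others.

By the conditional central limit theorem, each vector converges in distribution as $n\to\infty$ to a vector with the same covariance matrix. The squared norms are therefore uniformly integrable. Lindeberg's theorem and Theorem 1 give the joint limit.

In the notation of Section S.2.4, let $\hat\xi_j\equiv w_j(r_jr_j'-\hat\phi d_j)$. Let $\hat\tau^2$ be the average of $\hat\xi_j^2$ over the main observations. The bounds following (S.4), together with the consistency of $\hat\phi$, show that the average of $(\hat\xi_j-\xi_j)^2$ tends to zero in probability. The within-group averages of $\xi_{ij}^2$ are independent and uniformly integrable, with mean $E(\xi^2)$. Hence $\hat\tau^2\to E(\xi^2)$ in probability. ∎
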